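# Bayesian Optimization with Abstention: Exact Error Asymptotics for Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget optimization of a noisy function drawn from a Gaussian process prior. The learner must return an $\varepsilon$-optimal point, or the best of several tunable arms, and may abstain with probability at most $\alpha$. For every centered, sample-continuous prior of infinite rank and every $\alpha\in(0,1)$, we determine the logarithm of the optimal undetected error probability up to a factor $1+o(1)$. It is given by the prior $\alpha$-quantile of a gap-weighted design value, and two batches of samples attain it.

We also solve $\varepsilon$-optimization without abstention. The optimal error is $\exp\{-(1+o(1))\varepsilon^2/(2v_T)\}$, where $v_T$ is the smallest maximal posterior variance available with budget $T$. For arm selection, abstention always makes the error superpolynomially small, but makes it exponentially small only when the prior has finite rank. We evaluate the constants for Matérn and squared exponential priors in every dimension. For Matérn priors, we show that Kushner's probability-of-improvement rule attains the optimal constant under abstention.

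## 1 Introduction

### 1.1 Problem Overview and Motivation

Huang, Hou and Tan (2026a) found a phase transition in Bayesian best-arm identification (BAI) with finitely many Gaussian arms. A learner that must name an arm after $T$ samples errs with probability $\Omega(T^{-1/2})$. If it may abstain with probability $\alpha$, its undetected error becomes exponentially small. For small $\alpha$ the exponent is asymptotic to $\alpha^2T/(8\kappa^2)$, where $\kappa$ is the prior density of the top-two gap at zero.

Many Bayesian experiments have infinitely many unknowns. A treatment has a dose, a learning method has hyperparameters, and the response is modeled by a Gaussian process (GP). We ask how reliable a recommendation can be in this setting, and how much of that reliability is due to abstention.

Two features change the answer. First, a competitor may be better than it appears because of a narrow peak between the sampled locations. The prior penalizes such a peak but does not exclude it, so the prior and the data both enter the leading term of the error. Second, showing that the leader is good takes measurements at one point, whereas ruling out a competitor takes measurements everywhere. The leader therefore needs a vanishing share of the budget. This asymmetry allows an exact solution with no stationarity or eigenvalue assumptions.

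### 1.2 Problem Formulation and Design Complexity

Let $D$ be a compact metric space, let $K\ge1$, and put $\mathcal X=[K]\times D$. The arms have independent mean reward functions $f_i\sim\mathrm{GP}(m_i,k)$ on $D$, with continuous paths and $k\not\equiv0$. We regard $f=(f_i)$ as a function on $\mathcal X$ and write $\|\cdot\|$ for the supremum norm.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the covariance of $f$, and let $k_x\in\mathcal H$ represent evaluation at $x$. The *rank* of the prior is $\dim\mathcal H$. We assume that $m=(m_i)$ lies in the uniform closure $\overline{\mathcal H}$, which is then the support of the prior (Bogachev, 1998, Theorem 3.6.1). This covers all centered priors. For Matérn and squared exponential kernels it covers all continuous means.

**Policies and Terminal Decisions.** In round $t\le T$, a possibly randomized policy chooses $X_t\in\mathcal X$ from the past and observes $f(X_t)$ plus independent $\mathcal N(0,1)$ noise. It then answers or abstains. We consider two tasks.

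- *$\varepsilon$-optimization* ($\varepsilon>0$). The answer is a point $x$. It is correct if $f(x)\ge\max f-\varepsilon$. The case $K=1$ is ordinary Bayesian optimization.
- *Arm selection* ($K\ge2$). The answer is an arm $i$. It is correct if $\max f_i=\max f$. We assume that the best arm $a^\star(f)$ is almost surely unique, which holds whenever $k(x,x)>0$ on $D$ (Ylvisaker, 1968). A one-point set $D$ gives the model of Huang et al. (2026a).

Let $\mathcal A_T(\pi)$ be the probability that policy $\pi$ abstains, and $\mathcal E_T(\pi)$ the probability that it gives an incorrect answer. Both are averaged over the prior. Our object is
$$\mathfrak E_T(\alpha):=\inf\{\mathcal E_T(\pi):\mathcal A_T(\pi)\le\alpha\}.$$

**Designs.** A *design* is a finite measure $\xi$ on $\mathcal X$, with total mass $|\xi|$. Put $A_\xi=\int k_x\otimes k_x\,d\xi(x)$ and
$$V_\xi(x):=\langle k_x,(I+A_\xi)^{-1}k_x\rangle=\sup_{0\ne h\in\mathcal H}\frac{h(x)^2}{\|h\|_{\mathcal H}^2+\int h^2\,d\xi}.\tag{1}$$
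Suppose that $\xi$ is the counting measure of the points sampled in an adaptive history $\mathcal F_t$. The posterior is then a GP with covariance $\langle k_x,(I+A_\xi)^{-1}k_y\rangle$, and the arms remain independent. We denote its mean by $M_t$.

**Design Complexity.** For continuous $g$, define a set of competitors $S_g$ and a gap function $\Delta_g$ on it:
$$\begin{aligned}
&S_g=\mathcal X,&&\Delta_g=\max g-g+\varepsilon&&\text{($\varepsilon$-optimization)},\\
&S_g=([K]\setminus\{a^\star(g)\})\times D,&&\Delta_g=\max g-g&&\text{(arm selection)}.
\end{aligned}$$
Write $\underline\Delta_g=\min_{S_g}\Delta_g$, and set
$$J(\xi,g):=\Big[\max_{x\in S_g}\frac{2V_\xi(x)}{\Delta_g(x)^2}\Big]^{-1},\qquad C_T(g):=\sup_{|\xi|\le T}J(\xi,g).\tag{2}$$
In arm selection we put $J=\underline\Delta_g=0$ if the best arm of $g$ is not unique. Finally, let
$$q_T(\alpha):=\inf\{q:\mathbb P(C_T(f)\le q)\ge\alpha\},\qquad v_T:=\inf_{|\xi|\le T}\max_{\mathcal X}V_\xi .$$
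Limits are taken as $T\to\infty$, with the prior and $\varepsilon$ fixed. Except in Theorem 3.4 and Appendix A, the prior has infinite rank.

### 1.3 Main Contributions and Results

Our main result (Corollary 3.2) is that, in both tasks and for every $\alpha\in(0,1)$,
$$-\log\mathfrak E_T(\alpha)\sim q_T(\alpha).$$
For $\varepsilon$-optimization we also settle the usual problem in which an answer is compulsory (Theorem 3.3):
$$-\log\mathfrak E_T(0)\sim\frac{\varepsilon^2}{2v_T}.$$

On $D=[-1,1]^d$ these formulas can be evaluated (Theorems 4.1 and 4.2). In the table, $H_\alpha$ is the upper $\alpha$-quantile of $H(f)$, the constant $c_\star$ is explicit, and $\mu$ is the product arcsine law on each arm.

| Prior | $-\log\mathfrak E_T(\alpha)$ is asymptotic to | $H(f)$ |
|---|---|---|
| Matérn-$\nu$ | $\dfrac1{2c_\star}\,(T/H_\alpha)^{2\nu/(2\nu+d)}$ | $\int_{S_f}\Delta_f^{-2-d/\nu}\,dx$ |
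| Squared exponential | $\dfrac{d!}{2H_\alpha}\,T\Big(\dfrac{\log\log T}{\log T}\Big)^d$ | $\int_{S_f}\Delta_f^{-2}\,d\mu$ |

For arm selection we classify the possible phase transitions (Theorem 3.4). Without abstention the error is $\Omega(T^{-1/2})$. With abstention it is smaller than every power of $T$, and it is exponentially small exactly when the rank is finite. Every concave speed strictly between $\log T$ and $T$ occurs.

Finally, for $\varepsilon$-optimization with abstention under a Matérn prior, sampling by probability of improvement attains the optimal constant (Theorem 4.3).

### 1.4 Related Work

**BAI and Abstention.** Rejecting the least certain decisions goes back to Forney (1968) and Chow (1970). We take the formulation and the quantile-calibrated terminal rule from Huang et al. (2026a). Their fixed-confidence sequel (2026b) screens the arms, confirms a leader, and abstains according to a prior quantile of the characteristic time of Garivier and Kaufmann (2016). Both papers treat finitely many unknown means, as does the optimal posterior convergence theory of Russo (2020). The quantity $C_T$ is an infinite-dimensional counterpart of these complexities. Following a pilot by an optimized experiment is classical (Kiefer and Sacks, 1963).

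**Bayesian Optimization.** Regret under GP priors has been bounded up to constants or logarithms by Srinivas et al. (2010), Scarlett (2018), and Wang, Tan and Scarlett (2022). Cai and Scarlett (2021) give confidence-dependent lower bounds over a fixed ball of $\mathcal H$. Wilson (2024) stops when the posterior probability of $\varepsilon$-optimality is high, and proves termination with the Borell–TIS inequality. We use that inequality in the same way. Wang, Wang and Wei (2026) derive stopping rules from regret bounds. Probability of improvement is due to Kushner (1964), and Calvin and Žilinskas (1999) analyze it in one dimension without noise. We know of no published exact asymptotics for the optimal fixed-budget error under an infinite-rank prior.

**Optimal Design.** The quantity $v_T$ is a Bayesian form of the G-optimal value of Kiefer and Wolfowitz (1960). Janz, Akhavan and Tsybakov (2026) study the growth of the related effective dimension and information gain. Our explicit calculations use the equivalent-kernel idea of Silverman (1984) and the role of the equilibrium measure in polynomial design (Bloom et al., 2010). The determinant argument for greedy sampling follows Wynn (1970) and Srinivas et al. (2010). We prove the weighted versions that we need.

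## 2 Algorithm and Error Analysis

### 2.1 The Algorithm GWD

Fix a sequence $z_1,z_2,\dots$ that visits every point of a countable dense subset of $\mathcal X$ infinitely often. Put $n=\lceil\sqrt{T/v_T}\rceil$. Infinite rank implies $Tv_T\to\infty$ (Lemma A.1), so
$$n/T\to0,\qquad nv_T\to\infty.\tag{3}$$
We take $T$ large enough that $T>2n$.

> **Algorithm 1: Gap-Weighted Design, GWD$(\alpha)$**
>
> 1. Sample $z_1,\dots,z_n$. Let $\tilde f$ be the posterior mean and $\hat x$ a maximizer of $\tilde f$. The *candidate* is $\hat x$ in $\varepsilon$-optimization, and its arm in arm selection.
> 2. Sample $\hat x$ another $n$ times. Also sample $T-2n$ points of $\{z_j\}$, with repetition allowed, whose counting measure $\zeta$ maximizes $J(\zeta,\tilde f)$ up to a factor $1-1/T$.
> 3. Compute $R_T=-\log\mathbb P(\text{the candidate is incorrect}\mid\mathcal F_T)$.
> 4. Abstain if $R_T<r_{T,\alpha}:=\inf\{r:\mathbb P(R_T\le r)\ge\alpha\}$. Otherwise return the candidate.

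All maximizers are selected measurably. In Step 2 one can take the first suitable list in a fixed enumeration. The relaxation of that step to measures is a convex problem, and Lemma A.3 rounds its solution by independent sampling. The threshold $r_{T,\alpha}$ is deterministic.

### 2.2 Upper Bound Analysis

**Theorem 2.1 (Upper Bound for GWD).** *In both tasks and for every $\alpha\in(0,1)$, we have $\mathcal A_T(\mathrm{GWD}(\alpha))\le\alpha$ and*
$$-\log\mathcal E_T(\mathrm{GWD}(\alpha))\ge(1-o(1))\,q_T(\alpha).$$

The argument rests on two lemmas, proved in Appendix B. The first turns a good design into a posterior guarantee. The second shows that small relative perturbations of $C_T(f)$ do not move its quantile.

**Lemma 2.2 (Posterior Certificate).** *Consider a sequence of policies with the following properties.*

1. *At some stage the posterior mean is $\tilde f$, where $\mathbb E\|f-\tilde f\|\to0$.*
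2. *A maximizer $\hat x$ of $\tilde f$ is sampled $n$ times, and the candidate is $\hat x$ or its arm.*
3. *The final design $\xi_T$ satisfies $J(\xi_T,f)\ge(1-o_{\mathbb P}(1))C_T(f)$.*

*Then $R_T\ge(1-o_{\mathbb P}(1))C_T(f)$.*

**Lemma 2.3 (Stability of the Quantile).** *For $\alpha,\theta\in(0,1)$, we have $q_T(\alpha)\asymp1/v_T$ and*
$$\limsup_T\mathbb P\big(C_T(f)\le(1-\theta)q_T(\alpha)\big)<\alpha<\liminf_T\mathbb P\big(C_T(f)\le(1+\theta)q_T(\alpha)\big).$$
*If $v_TC_T(g)\to\bar C(g)$ whenever $\underline\Delta_g>0$, then $v_Tq_T(\alpha)$ tends to the lower $\alpha$-quantile of $\bar C(f)$.*

*Proof of Theorem 2.1.* The definition of $r_{T,\alpha}$ gives $\mathcal A_T\le\alpha$. Conditioning on $\mathcal F_T$ gives $\mathcal E_T\le e^{-r_{T,\alpha}}$.

Property 1 of Lemma 2.2 holds by Lemma A.2, and Property 2 holds by construction. Lemma A.3 gives $J(\xi_T,\tilde f)\ge(1-o(1))C_{T-2n}(\tilde f)$. Together with (3) and Lemma A.1(a,c), this yields Property 3. For any $\theta\in(0,1)$,
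$$\mathbb P\big(R_T\le(1-\theta)^2q_T(\alpha)\big)\le\mathbb P\big(R_T<(1-\theta)C_T(f)\big)+\mathbb P\big(C_T(f)\le(1-\theta)q_T(\alpha)\big).$$
By the two lemmas, the right side is eventually below $\alpha$. Hence $r_{T,\alpha}\ge(1-\theta)^2q_T(\alpha)$ for all large $T$. ∎

## 3 Lower Bounds

### 3.1 Both Tasks with Abstention

**Theorem 3.1 (Lower Bound with Abstention).** *In both tasks and for every $\alpha\in(0,1)$,*
$$-\log\mathfrak E_T(\alpha)\le(1+o(1))\,q_T(\alpha).$$

The proof, in Appendix C, gives an arbitrary policy $o(T)$ extra observations. These locate $f$ accurately but barely change the design value. A single poorly measured competitor then forces the stated error.

**Corollary 3.2 (Exact Asymptotics and Optimality of GWD).** *For every prior of infinite rank, both tasks, and every $\alpha\in(0,1)$,*
$$-\log\mathfrak E_T(\alpha)\sim-\log\mathcal E_T(\mathrm{GWD}(\alpha))\sim q_T(\alpha)\asymp\frac1{v_T}.$$

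Thus the kernel determines the speed of decay, and the abstention level affects only the constant.

### 3.2 Optimization without Abstention

The guarantee for GWD depends on abstaining when the pilot misleads it. Without that option, the learner must also cope with very rare histories. The optimal error nevertheless has a closed form.

**Theorem 3.3 (Forced-Decision Optimization).** *In $\varepsilon$-optimization, for every sequence $\alpha_T\to0$, including $\alpha_T\equiv0$,*
$$-\log\mathfrak E_T(\alpha_T)\sim\frac{\varepsilon^2}{2v_T}.$$

The proof is in Appendix D. The hardest instances are the nearly flat functions. The optimal rate is approached by first minimizing the largest posterior variance and then testing a bounded number of apparent maxima in turn.

### 3.3 Arm Selection and the Phase Transition

**Theorem 3.4 (Classification of the Transition).** *Consider arm selection under a prior of any rank, and let $\alpha\in(0,1)$.*

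1. *$\liminf_T\sqrt T\,\mathfrak E_T(0)>0$.*
2. *$T^p\,\mathfrak E_T(\alpha)\to0$ for every $p$.*
3. *If the rank is finite, then $\mathfrak E_T(\alpha)\le e^{-\Omega(T)}$. Otherwise $\mathfrak E_T(\alpha)=e^{-o(T)}$.*
4. *Let $\Lambda$ be a concave increasing bijection of $[0,\infty)$ with $\Lambda(T)/\log T\to\infty$ and $\Lambda(T)/T\to0$. Then some prior has $-\log\mathfrak E_T(\alpha)\asymp\Lambda(T)$.*

The proof is in Appendix E. Since $1/v_T$ is concave in $T$, Part 4 lists all speeds that occur in infinite rank, up to constant factors.

## 4 Explicit Constants for Standard Priors

Let $D=[-1,1]^d$, and let $dx$ denote Lebesgue measure on each arm. Given a functional $H$, put
$$H_\alpha:=\sup\{h:\mathbb P(H(f)\ge h)\ge\alpha\},\qquad\alpha\in(0,1).$$

We say that $k$ is of *Matérn type* if $k(x,y)=(2\pi)^{-d}\int e^{i\omega\cdot(x-y)}s(\omega)\,d\omega$, where $s$ is even, positive and continuous, and $|\omega|^{2\nu+d}s(\omega)\to b$ as $|\omega|\to\infty$ for some $\nu,b>0$. Every Matérn-$\nu$ kernel has this form. Define
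$$\beta:=\frac{2\nu}{2\nu+d},\qquad c_\star:=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{d\omega}{1+|\omega|^{2\nu+d}/b}.$$

**Theorem 4.1 (Matérn Priors).** *Let $k$ be of Matérn type and $H(f)=\int_{S_f}\Delta_f^{-2-d/\nu}dx$. In both tasks and for every $\alpha\in(0,1)$,*
$$\lim_{T\to\infty}T^{-\beta}\log\mathfrak E_T(\alpha)=-\frac1{2c_\star H_\alpha^{\beta}}.$$
*In $\varepsilon$-optimization this also holds at $\alpha=0$, with $H_0=K2^d\varepsilon^{-2-d/\nu}$.*

**Theorem 4.2 (Squared Exponential Priors).** *Let $k(x,y)=\sigma_0^2e^{-|x-y|^2/(2\ell^2)}$, and put*
$$\mu(dx)=\prod_{j=1}^d\frac{dx_j}{\pi\sqrt{1-x_j^2}},\qquad H(f)=\int_{S_f}\Delta_f^{-2}\,d\mu .$$
*In both tasks and for every $\alpha\in(0,1)$,*
$$\lim_{T\to\infty}\frac1T\Big(\frac{\log T}{\log\log T}\Big)^d\log\mathfrak E_T(\alpha)=-\frac{d!}{2H_\alpha}.$$
*In $\varepsilon$-optimization this also holds at $\alpha=0$, with $H_0=K\varepsilon^{-2}$.*

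The proofs are in Appendices F and G.

**Remark (Near Ties).** Write $p$ for the power of $1/\Delta_f$ in $H$. Suppose that the runner-up arm has a unique maximum, which is interior and nondegenerate. Shift that arm upward so that the top-two gap $\Gamma$ tends to zero. Its contribution to $H$ is of order $\int_{|x|\le1}(\Gamma+|x|^2)^{-p}dx$, which stays bounded if $d>2p$. For the squared exponential kernel this means $d\ge5$. In contrast with finite-armed BAI, arbitrarily close ties then need not be among the hardest instances.

For $\varepsilon$-optimization with Matérn priors, no design problem has to be solved. The *probability-of-improvement* (PI) rule is
$$X_{t+1}\in\arg\max_x\ \mathbb P\big(f(x)>\max M_t+\varepsilon\mid\mathcal F_t\big).$$

**Theorem 4.3 (Optimality of Probability of Improvement).** *Consider $\varepsilon$-optimization with a kernel of Matérn type. Almost surely, the empirical distribution of the PI queries converges weakly to $\Delta_f^{-2-d/\nu}dx/H(f)$.*

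*Run PI for $T-n$ rounds, sample a maximizer of $M_{T-n}$ another $n$ times, and apply Steps 3–4 of Algorithm 1 to that candidate. For every $\alpha\in(0,1)$, this policy has $\mathcal A_T\le\alpha$ and $\log\mathcal E_T\sim\log\mathfrak E_T(\alpha)$.*

The proof is in Appendix H.

**Example (Ornstein–Uhlenbeck Prior).** Take $K=d=1$ and $k(x,y)=e^{-|x-y|}$. Then $\nu=1/2$, $b=2$ and $c_\star=1/\sqrt2$. The smallest achievable probability that the simple regret exceeds $\varepsilon$ is $\exp\{-(\frac12+o(1))\varepsilon^2\sqrt T\}$. With abstention the optimal error is $\exp\{-(1+o(1))\sqrt{T/(2H_\alpha)}\}$, where $H(f)=\int_{-1}^1(\max f-f+\varepsilon)^{-4}dx$.

## 5 Conclusion

For Gaussian priors of infinite rank, the optimal fixed-budget error is governed by a weighted design problem and its prior quantile. Abstention changes the speed of decay in arm selection, but only the constant in $\varepsilon$-optimization. Fully exponential decay requires finite rank.

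The results assume a known prior and fixed $\varepsilon$, and they do not bound the budget at which the asymptotics become accurate. The regimes $\varepsilon\to0$, and $\alpha\to0$ in arm selection, jointly with $T\to\infty$, are not treated here.

# Appendix

We use the Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1). A bounded centered Gaussian process $g$ with variances at most $v$ satisfies
$$\mathbb P(\sup g>\mathbb E\sup g+t)\le e^{-t^2/(2v)},\qquad t\ge0.$$

## A Properties of Designs

**Lemma A.1.** *Let $\underline\Delta_g>0$.*

*(a) For $t\ge1$, we have $C_T(g)\le C_{tT}(g)\le tC_T(g)$. The same holds for $1/v_T$, which is concave in $T$.*

*(b) $\underline\Delta_g^2\le2v_TC_T(g)\le K\max\Delta_g^2$. In $\varepsilon$-optimization the factor $K$ can be dropped.*

*(c) If $\|g'-g\|\le\theta\underline\Delta_g/2$ with $\theta<1$, then $S_{g'}=S_g$ and $(1-\theta)^2\le J(\xi,g')/J(\xi,g)\le(1+\theta)^2$ for all $\xi$.*

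*(d) $v_T\log T\to0$. If the rank is infinite, then $Tv_T\to\infty$.*

*Proof.* (a) By (1), $V_\xi/t\le V_{t\xi}\le V_\xi$. Also $1/V_\xi(x)$ is an infimum of affine functions of $\xi$, which gives concavity.

(b) The lower bound is immediate, as is the upper bound when $S_g=\mathcal X$. In general, pick an arm in $S_g$ and copy its part of $\xi$ to all arms. This shows that $\max_{S_g}V_\xi\ge v_{KT}\ge v_T/K$ whenever $|\xi|\le T$.

(c) In arm selection the perturbation preserves the best arm. In both tasks it changes each gap by at most $\theta\underline\Delta_g$.

(d) Let $N(\delta)$ be the covering number of $\mathcal X$ for the pseudometric $\|k_x-k_y\|_{\mathcal H}$. Sudakov's theorem for sample-continuous processes states that $\delta^2\log N(\delta)\to0$ as $\delta\to0$ (Ledoux and Talagrand, 1991, Corollary 3.19). Spreading mass $T$ evenly over a $\delta$-net gives
$$\sqrt{v_T}\le\delta+\sqrt{N(\delta)/T}.$$
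With $\delta^2=\theta/\log T$ we have $N(\delta)=T^{o(1)}$. Hence $\limsup v_T\log T\le\theta$ for every $\theta>0$.

For the last claim, fix a probability measure $\lambda$ of full support. Then $A_\lambda$ is injective, so it has infinitely many positive eigenvalues. For $|\xi|\le T$ and $\xi'=\xi+T\lambda$,
$$2T\max V_\xi\ge\int V_{\xi'}\,d\xi'=\operatorname{tr}\big[A_{\xi'}(I+A_{\xi'})^{-1}\big]\ge\operatorname{tr}\big[TA_\lambda(I+TA_\lambda)^{-1}\big].$$
The right side does not depend on $\xi$ and tends to infinity. ∎

In infinite rank, (3) and Parts (b) and (d) give, almost surely,
$$C_T(f)\to\infty,\qquad n/C_T(f)\to\infty.\tag{4}$$

**Lemma A.2 (Pilot).** *Let $e_j$ be the expected supremum error of the posterior mean after sampling $z_1,\dots,z_j$. Then $e_j\to0$. If an adaptive history $\mathcal G$ includes samples at these points and has posterior mean $M$, then $\mathbb E[\|f-M\|\mid\mathcal G]\le e_j$.*

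*Proof.* By the strong law and continuity, the infinite pilot sequence determines $f$. Martingale convergence for integrable $C(\mathcal X)$-valued variables gives $e_j\to0$.

The posterior covariance given $\mathcal G$ is dominated by the covariance after the pilot alone. So the pilot residual has the law of the residual given $\mathcal G$ plus an independent centered GP. Jensen's inequality gives the second claim. ∎

**Lemma A.3 (Rounding).** *Fix $\theta\in(0,1/2)$. For all large integers $T$ and every $\xi$ with $|\xi|\le T$, some list of $T$ points of $\{z_j\}$ has a counting measure $\zeta$ with $V_\zeta\le(1-\theta)^{-3}V_\xi$.*

*Proof.* We may assume that $|\xi|=T$. Choose $\xi_0$ of mass $T$ with $\max V_{\xi_0}\le2v_T$. The map $x\mapsto k_x$ is uniformly continuous. We can therefore move $(1-\theta)\xi+\theta\xi_0$ to a finitely supported design $\xi'$ on $\{z_j\}$ while changing its operator by at most $\theta$ in norm. Then
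$$B:=I+A_{\xi'}\succeq(1-\theta)\big(I+(1-\theta)A_\xi+\theta A_{\xi_0}\big).$$
Hence $V_{\xi'}\le(1-\theta)^{-2}V_\xi$ and $V_{\xi'}\le v:=4v_T/\theta$.

Draw $x_1,\dots,x_T$ independently from $\xi'/T$, and put $w_t=B^{-1/2}k_{x_t}$. These vectors lie in a fixed finite-dimensional space and satisfy $\|w_t\|_{\mathcal H}^2\le v$. The matrix $W=\sum_t\mathbb E[w_t\otimes w_t]$ has $W\preceq I$ and $\operatorname{tr}W\le Tv$.

We use the following case of Tropp (2015, Theorem 7.7.1). Let $Z_t$ be independent centered symmetric matrices with $\lambda_{\max}(Z_t)\le v$ and $\sum_t\mathbb EZ_t^2\preceq vW'$, where $W'$ has operator norm one. If $\theta\ge\sqrt v+v/3$, then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_tZ_t\Big)\ge\theta\Big)\le4\operatorname{tr}(W')\exp\Big(-\frac{\theta^2}{2v(1+\theta/3)}\Big).$$
Take $Z_t=\mathbb E[w_t\otimes w_t]-w_t\otimes w_t$, and obtain $W'$ by raising the top eigenvalue of $W$ to one. The bound is at most $4(Tv+1)e^{-\theta^2/(4v)}$, which tends to zero by Lemma A.1(d). So some realization has $I+A_\zeta\succeq(1-\theta)B$. ∎

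## B Proofs of the Lemmas for Theorem 2.1

**Proof of Lemma 2.2.** Fix $\theta\in(0,1/4)$. Put $\eta=\theta\underline\Delta_{\tilde f}$ and $g=f-M_T$. Jensen's inequality gives $\mathbb E\|M_T-\tilde f\|\le\mathbb E\|f-\tilde f\|\to0$, so $\mathbb E\|g\|\to0$ too. Also $\eta\to\theta\underline\Delta_f>0$ in probability. Thus the $\mathcal F_T$-measurable event
$$\{\eta>0,\quad\|M_T-\tilde f\|\le\eta,\quad\mathbb E[\|g\|\mid\mathcal F_T]\le\eta\}$$
has probability tending to one. Fix a history in this event, and read $\varepsilon=0$ in arm selection.

If the candidate is incorrect, some $x\in S_{\tilde f}$ has $f(x)>f(\hat x)+\varepsilon$. Then $g(x)-g(\hat x)>\Delta_{\tilde f}(x)-2\eta$, so
$$g(\hat x)<-\eta\qquad\text{or}\qquad\max_{S_{\tilde f}}\,g/\Delta_{\tilde f}>1-3\theta .$$
Under the posterior, $g(\hat x)$ is centered Gaussian with variance at most $1/n$. The centered process $g/\Delta_{\tilde f}$ has expected maximum at most $\theta$ and variances at most $1/(2J(\xi_T,\tilde f))$. Borell–TIS gives
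$$e^{-R_T}\le e^{-n\eta^2/2}+\exp\{-(1-4\theta)^2J(\xi_T,\tilde f)\}.$$
By Property 3 and Lemma A.1(c), $J(\xi_T,\tilde f)\ge(1-o_{\mathbb P}(1))C_T(f)$. Now (4) yields $R_T\ge((1-4\theta)^2-o_{\mathbb P}(1))C_T(f)$. Let $\theta\downarrow0$. ∎

**Proof of Lemma 2.3.** The set $U=\{g\in\overline{\mathcal H}:\underline\Delta_g>0\}$ has full prior measure and is open in the support. By Lemma A.1(b,c), the functions $\log(v_TC_T)$ are pointwise bounded and equicontinuous on the separable space $U$. So every subsequence has a further subsequence along which $v_TC_T\to\bar C$ pointwise on $U$, with $\bar C$ continuous and positive.

The range $\bar C(U)$ is an interval. In $\varepsilon$-optimization this holds because $U$ is connected. In arm selection it holds because $U$ is a cone and $\bar C(tg)=t^2\bar C(g)$ for $t>0$.

Let $\bar q\in(0,\infty)$ be the lower $\alpha$-quantile of $\bar C(f)$. We claim that
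$$\mathbb P(\bar C(f)\le x)<\alpha\quad(x<\bar q),\qquad\mathbb P(\bar C(f)<x)>\alpha\quad(x>\bar q).\tag{5}$$
The first inequality follows from the definition. If the second failed, $\{\bar q<\bar C<x\}$ would be null, while $\{\bar C\le\bar q\}$ and $\{\bar C\ge x\}$ would both be nonempty. Since the range is an interval, this null set would be nonempty and open in the support, which is impossible.

By (5) and pointwise convergence, $v_Tq_T(\alpha)\to\bar q$ along the subsequence. The two strict inequalities of the lemma hold along it by (5) and the portmanteau theorem. The initial subsequence was arbitrary, so all the assertions follow. ∎

## C Proof of Theorem 3.1

Take any policies $\pi_T$ with $\mathcal A_T(\pi_T)\le\alpha$. Call the answer the candidate, and assign an arbitrary candidate when the policy abstains. After the decision, sample $z_1,\dots,z_n$. In $\varepsilon$-optimization, also sample the candidate $\hat x$ another $n$ times.

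Let $\mathcal G$ be the enlarged history, including the decision. Let $\xi$ be its design and $M$ its posterior mean, and put
$$p_T=\mathbb P(\text{the candidate is incorrect}\mid\mathcal G).$$
Lemma A.2 gives $\|M-f\|\to0$ in probability. We may therefore work on the event $\underline\Delta_M>0$. By (3) and Lemma A.1(a,c),
$$J:=J(\xi,M)\le C_{T+2n}(M)=(1+o_{\mathbb P}(1))C_T(f).\tag{6}$$
Choose $y\in S_M$ with $\Delta_M(y)^2/V_\xi(y)=2J$, and fix $\theta\in(0,1/2)$. Let $\Phi$ be the standard normal distribution function. We show that, with probability tending to one,
$$p_T\ge\tfrac12\Phi\big(-(1+\theta)\sqrt{2J}\big).\tag{7}$$

**Optimization.** Given $\mathcal G$, the variable $f(y)-f(\hat x)-\varepsilon$ is Gaussian. Its mean is at least $-\Delta_M(y)$, and its standard deviation is at least $\sqrt{V_\xi(y)}-n^{-1/2}$. By (4) and (6), $nV_\xi(y)\ge n\varepsilon^2/(2J)\to\infty$ in probability. The candidate is incorrect when this variable is positive, which proves (7).

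**Arm Selection.** Put $g=f-M$, $i=a^\star(M)$ and $\eta=\theta\underline\Delta_M$. With probability tending to one, $\eta\ge2e_n$. In that case $\mathbb P(\|g\|\le\eta\mid\mathcal G)\ge1/2$.

When $\|g\|\le\eta$, arm $i$ is the unique best arm. So $p_T\ge1/2$ if the candidate is not $i$. If the candidate is $i$, consider the events
$$\{\max g_i\le\eta\},\qquad\{g(y)>\Delta_M(y)+\eta\}.$$
They concern different arms, so they are independent given $\mathcal G$. Together they imply an error. This proves (7).

**Conclusion.** By (4), (6), (7) and $\log\Phi(-x)\sim-x^2/2$,
$$\mathbb P\big(-\log p_T\le(1+\theta)^3C_T(f)\big)\to1.$$
Lemma 2.3 then gives $\gamma>0$ such that, for all large $T$, the event $\{-\log p_T\le(1+\theta)^4q_T(\alpha)\}$ has probability at least $\alpha+\gamma$. The policy answers on a part of this event of probability at least $\gamma$. Hence
$$\mathcal E_T(\pi_T)=\mathbb E\big[p_T\mathbf 1\{\pi_T\text{ answers}\}\big]\ge\gamma\,e^{-(1+\theta)^4q_T(\alpha)}.$$
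The policies and $\theta$ were arbitrary, and $q_T(\alpha)\to\infty$. ∎

## D Proof of Theorem 3.3

**Lower Bound on the Error.** Fix $\eta>0$. Zero lies in the support of the prior, so $\alpha:=\frac12\mathbb P(\|f\|\le\eta)$ is positive. Lemma A.1(b) gives $q_T(\alpha)\le(\varepsilon+2\eta)^2/(2v_T)$. Eventually $\alpha_T\le\alpha$, and then $\mathfrak E_T(\alpha_T)\ge\mathfrak E_T(\alpha)$. Apply Theorem 3.1 and let $\eta\downarrow0$.

**A Policy that Never Abstains.** Fix $\eta\in(0,\varepsilon/3)$ and put $L=\lceil\varepsilon^2/\eta^2\rceil$. Sample $z_1,\dots,z_n$. Then use $T-(L+1)n$ samples to bring all posterior variances below $v=(1+o(1))v_T$. This is possible by (3) and Lemmas A.1(a) and A.3. Call the resulting posterior mean $M^{(0)}$.

For $j=1,\dots,L$, sample a maximizer $x_j$ of $M^{(j-1)}$ exactly $n$ times, and let $M^{(j)}$ be the new posterior mean. Stage $j$ *passes* if
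$$M^{(j)}(x_j)\ge M^{(j-1)}(x_j)-\eta .$$
Return the point of the first passing stage, or any point if none passes. Consider three bad events.

1. *No stage passes.* Given the past, each increment $M^{(j)}(x_j)-M^{(j-1)}(x_j)$ is centered Gaussian with variance at most $v$. The probability is therefore at most $e^{-L\eta^2/(2v)}\le e^{-\varepsilon^2/(2v)}$.
2. *Some $j$ has $f(x_j)<M^{(j)}(x_j)-\eta$.* The probability is at most $Le^{-n\eta^2/2}$.
3. *Some $j$ has $\max(f-M^{(j-1)})>\varepsilon-2\eta$.* Once $e_n\le\eta$, Lemma A.2 and Borell–TIS bound the probability by $Le^{-(\varepsilon-3\eta)^2/(2v)}$.

Outside these events, the returned point satisfies
$$f(x_j)\ge\max M^{(j-1)}-2\eta\ge\max f-\varepsilon .$$
Since $nv_T\to\infty$, we obtain $-\log\mathfrak E_T(0)\ge(1-o(1))(\varepsilon-3\eta)^2/(2v_T)$. Let $\eta\downarrow0$ and use $\mathfrak E_T(\alpha_T)\le\mathfrak E_T(0)$. ∎

## E Proof of Theorem 3.4

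**Part 1.** Put $\tau=T\max_xk(x,x)$, $L=\lceil2\sqrt{1+\tau}\rceil$, $\phi=\pi/(2L)$ and $\rho=\cos\phi$. Then $1-\rho\le\phi^2/2\le1/(1+\tau)$. Every design of mass $T$ has $A_\xi\preceq\tau I$. So the posterior covariance dominates $1-\rho$ times the prior covariance.

Given the history of a forced-decision policy, draw a GP $F_\ast$ whose mean is $M_T$ and whose covariance is this difference. Let $G,G'$ be centered draws from the prior, independent of each other and of everything else. Put
$$F=F_\ast+\sqrt{1-\rho}\,G,\qquad F'=F_\ast+\sqrt{1-\rho}\,G'.$$
Each of $F,F'$ has the same joint law with the history as $f$ does. Therefore
$$2\mathcal E_T\ge\mathbb P\big(a^\star(F)\ne a^\star(F')\big).$$
Since $F$ has the prior law and $F_\ast$ is independent of $G$, dividing characteristic functions shows that $F_\ast$ is unconditionally Gaussian. Its mean is $m$, and its covariance is $\rho$ times the prior covariance. Thus $F,F'$ are jointly Gaussian prior draws with correlation $\rho$.

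We finish with the rotation argument of Kindler and O'Donnell (2012). Let $F_j=m+G\cos(j\phi)+G'\sin(j\phi)$ for $0\le j\le L$. Each consecutive pair has the law of $(F,F')$, while $F_0$ and $F_L$ are independent. A union bound gives
$$2L\,\mathcal E_T\ge1-\sum_i\mathbb P(a^\star(f)=i)^2.$$
The support of the prior is invariant under permuting the arms, so each arm is best with positive probability. The right side is therefore positive, and $L=O(\sqrt T)$.

**Parts 2 and 3.** In infinite rank, both follow from Corollary 3.2 and Lemma A.1(d).

In finite rank, sample equally from a finite set of points whose representers span $\mathcal H$. Then $(I+A_\xi)^{-1}=O(1/T)$, so $\mathbb P(\|f-M_T\|>\eta)\le e^{-\Omega(T)}$ for each $\eta>0$. Abstain if $\underline\Delta_{M_T}\le2\eta$, and otherwise return $a^\star(M_T)$. An error requires $\|f-M_T\|>\eta$. The abstention probability is at most $\mathbb P(\underline\Delta_f\le4\eta)+o(1)$, which is eventually below $\alpha$ for small $\eta$.

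**Part 4.** The function $B=\Lambda^{-1}$ is convex. Its right derivative $B'$ tends to infinity, and $\log B(u)=o(u)$. Put
$$\lambda_j=\inf\{u\ge1:B'(u)\ge Kj\}.$$
Let $D$ be the one-point compactification of $\{1,2,\dots\}$. Take independent $f_i(j)\sim\mathcal N(0,1/\lambda_j)$ and set $f_i(\infty)=0$.

Since $j\le B'(\lambda_j)\le B(\lambda_j+1)$, we have $\lambda_j/\log j\to\infty$. The paths are therefore continuous by Borel–Cantelli. Each arm's maximum is almost surely positive and attained at a finite $j$, so the best arm is almost surely unique.

Bringing all variances down to $1/u$ costs exactly
$$K\sum_j(u-\lambda_j)_+=K\int_1^u\lfloor B'(t)/K\rfloor\,dt\sim B(u).$$
By concavity of $\Lambda$, this gives $1/v_T\sim\Lambda(T)$. Apply Corollary 3.2. ∎

## F Proof of Theorem 4.1

Cauchy–Schwarz in (1) gives, for every $w\in L^2(\xi)$,
$$V_\xi(x)\le\Big\|k_x-\int w(y)k_y\,d\xi(y)\Big\|_{\mathcal H}^2+\int w^2\,d\xi.\tag{8}$$
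The variance on an arm depends only on that arm's design, so we first work on one arm. Note that $2/\beta=2+d/\nu$.

**Lemma F.1.** *There is a constant $c_1\ge c_\star$ such that the following hold for all positive continuous functions $\rho,\Delta,g$ on $D$.*

*(a) Let $\xi=\lambda\rho\,dx$ and $\lambda\to\infty$. Then $(\lambda\rho(x))^\beta V_\xi(x)$ tends to $c_\star$ uniformly on compact subsets of the interior, and is at most $c_1+o(1)$ uniformly on $D$.*

*(b) If designs $\xi_u$ satisfy $V_{\xi_u}\le u\Delta^2$, then*
$$\liminf_{u\downarrow0}\,(u/c_\star)^{1/\beta}\int g\,d\xi_u\ge\int g\,\Delta^{-2/\beta}dx.$$

*Proof.* Put $a(\omega)=b|\omega|^{-2\nu-d}$ and $r_x=(\lambda\rho(x))^{-1/(2\nu+d)}$. Then
$$r_x^{2\nu}=(\lambda\rho(x))^{-\beta}=\frac{r_x^{-d}}{\lambda\rho(x)},\qquad c_\star=(2\pi)^{-d}\int\frac a{1+a}.$$
As $r\downarrow0$, we have $r^{-2\nu-d}s(\omega/r)\to a(\omega)$ for $\omega\neq0$. For $r\le1$, this quantity is at most a constant times $a$, and its reciprocal is at most a constant times $1+1/a$. These bounds justify dominated convergence below.

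*Step 1: Upper bounds.* Let $\psi\in C_c^\infty(\mathbb R^d)$ satisfy $x+r_x\operatorname{supp}\psi\subset D$. In (8) take $w\,d\xi=r_x^{-d}\psi((y-x)/r_x)\,dy$. Uniformly over such $x$,
$$r_x^{-2\nu}V_\xi(x)\le Q(\psi)+o(1),$$
where
$$Q(\psi)=\frac1{(2\pi)^d}\int\big(a|1-\hat\psi|^2+|\hat\psi|^2\big)=c_\star+\frac1{(2\pi)^d}\int(1+a)\Big|\hat\psi-\frac a{1+a}\Big|^2.$$

Fix an integer $p>\nu+d/2$. Choose $\psi_0\in C_c^\infty((0,1)^d)$ with integral one and vanishing moments of orders $1,\dots,p-1$. Then $c_1:=Q(\psi_0)<\infty$. Once $r_x\le1$, some coordinate reflection of $\psi_0$ is admissible at each $x\in D$. This proves the uniform bound in (a).

On a compact subset of the interior, every $\psi$ is eventually admissible. Take $\psi=\psi_0+(-\nabla^2)^p\psi_1$ with $\psi_1\in C_c^\infty$. Then $(2\pi)^d(Q(\psi)-c_\star)$ is the squared distance from $\hat\psi_1$ to $|\omega|^{-2p}\big(a/(1+a)-\hat\psi_0\big)$ in $L^2((1+a)|\omega|^{4p}d\omega)$. The weight is locally bounded with polynomial growth, so Fourier transforms of test functions are dense in this space. Taking the real part of $\psi_1$ does not increase the distance. Thus $\inf Q=c_\star$.

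*Step 2: Lower bounds.* Let $\varphi\in C_c^\infty(\mathbb R^d)$ with $\varphi(0)=1$, and put
$$h_x(y)=\varphi\Big(\frac{y-x}{r_x}\Big),\qquad E_1=(2\pi)^{-d}\int\frac{|\hat\varphi|^2}a,\qquad E_2=\int\varphi^2 .$$
Uniformly in $x$, we have $\|h_x\|_{\mathcal H}^2\le(2\pi)^{-d}\int|\hat h_x|^2/s=r_x^{-2\nu}(E_1+o(1))$. By (1), every design $\xi$ satisfies
$$\frac{r_x^{2\nu}}{V_\xi(x)}\le E_1+o(1)+r_x^{2\nu}\int h_x^2\,d\xi.\tag{9}$$

The sum $E_1+E_2$ is a squared Sobolev norm of order $\nu+d/2$. Subject to $\varphi(0)=1$, its minimum is $1/c_\star$, attained at $\hat\varphi=a/(c_\star(1+a))$. Approximating this minimizer by test functions makes $E_1+E_2\to1/c_\star$, while $E_2$ has a positive limit.

For $\xi=\lambda\rho\,dx$, the right side of (9) is at most $E_1+E_2+o(1)$. This completes (a).

For (b), take $\rho=\Delta^{-2/\beta}$ and $\lambda=(c_\star/u)^{1/\beta}$. The left side of (9) is then at least $1/c_\star$ for $\xi=\xi_u$. Where $h_x(y)\ne0$, the ratios $r_x/r_y$ and $g(x)/g(y)$ tend uniformly to one. Hence, uniformly in $y$,
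$$\int_Dg(x)r_x^{-d}h_x(y)^2dx\le g(y)(E_2+o(1)).$$
Integrating (9) against $g\rho\,dx$ now gives
$$\big(1/c_\star-E_1-o(1)\big)\int g\rho\,dx\le\frac{E_2+o(1)}\lambda\int g\,d\xi_u .$$
Let $u\downarrow0$, and then let $\varphi$ approach the minimizer. ∎

**Proof of Theorem 4.1.** Fix $f$ with $\underline\Delta_f>0$, and abbreviate $S,\Delta,H$. Given $\theta>0$, choose a continuous $\chi\ge1$ on $S$ that equals $(c_1/c_\star)^{1/\beta}$ near the boundary of each arm and satisfies
$$\int_S\chi\Delta^{-2/\beta}dx\le(1+\theta)H .$$
By Lemma F.1(a), the design $\xi^\lambda=\lambda\chi\Delta^{-2/\beta}dx$ satisfies
$$V_{\xi^\lambda}\le(c_\star+o(1))\lambda^{-\beta}\Delta^2\quad\text{on }S.\tag{10}$$
Taking $\lambda=T/((1+\theta)H)$ bounds $C_T(f)$ from below.

Conversely, apply Lemma F.1(b) with $g=1$ on each arm of $S$. It shows that achieving $V_\xi\le u\Delta^2$ on $S$ requires mass at least $(1-o(1))(c_\star/u)^{1/\beta}H$. Letting $\theta\downarrow0$, we conclude that
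$$C_T(f)\sim\frac1{2c_\star}(T/H)^\beta .$$
The same calculation with $S=\mathcal X$ and $\Delta\equiv1$ gives $v_T\sim c_\star(K2^d/T)^\beta$. Now apply Lemma 2.3, Corollary 3.2 and Theorem 3.3. ∎

## G Proof of Theorem 4.2

Let $t_\gamma$ be the product Chebyshev polynomials, orthonormal in $L^2(\mu)$. In one variable, $t_0=1$ and $t_j(\cos\vartheta)=\sqrt2\cos j\vartheta$. The polynomials of total degree at most $L$ have dimension $N=\binom{L+d}d\sim L^d/d!$ and reproducing kernel
$$P_L(x,y)=\sum_{|\gamma|\le L}t_\gamma(x)t_\gamma(y).$$

**Lemma G.1.** *We have $|P_L|\le2^dN$. As $L\to\infty$, $P_L(x,x)/N\to1$ uniformly on compact subsets of the interior. For continuous $F$, uniformly in $x\in D$,*
$$\int F(y)P_L(x,y)^2\,d\mu(y)=F(x)P_L(x,x)+o(N).\tag{11}$$

*Proof.* The first bound follows from $|t_\gamma|\le2^{d/2}$.

Write $x_j=\cos\vartheta_j$. Apart from $O(L^{d-1})$ indices with a zero coordinate, $t_\gamma(x)^2=\prod_j(1+\cos2\gamma_j\vartheta_j)$. Expand the product. In each nonconstant term, sum first over a coordinate that carries a cosine. That sum is at most $1/|\sin\vartheta_j|$ in absolute value, so the term contributes $O(L^{d-1})$.

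For (11), expand $(x_j-y_j)P_L(x,y)$ in the basis $t_\gamma(y)$. By the three-term recurrence, its coefficients vanish unless $|\gamma|\in\{L,L+1\}$, and they are uniformly bounded. Hence
$$\int|x-y|^2P_L(x,y)^2\,d\mu(y)=O(L^{d-1})=o(N).$$
Since $\int P_L(x,y)^2d\mu(y)=P_L(x,x)$, uniform continuity of $F$ gives (11). ∎

**Reduction to Polynomials.** Put $G(x)=\sigma_0e^{-|x|^2/(2\ell^2)}$. Expanding $e^{x\cdot y/\ell^2}$ shows that the functions $G(x)x^\gamma/(\ell^{|\gamma|}\sqrt{\gamma!})$ form an orthonormal basis of one arm's Hilbert space. There is therefore a constant $B$ such that, for $L\ge1$:

- Every $h$ equals $Gp+h'$, where $\deg p\le L$ and $\|h'\|^2\le\|h\|_{\mathcal H}^2B^L/L!$. This follows from Cauchy–Schwarz on the tail of the expansion.
- Every $p$ of degree at most $L$ has $\|Gp\|_{\mathcal H}^2\le B^LL!\,\|p\|^2$. Indeed, $\gamma!\le L!$, and the Chebyshev expansion bounds the monomial coefficients of $p$ by $e^{O(L)}\|p\|$.

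Put $L_T=\log T/\log\log T$. If $L\sim(1\pm\theta)L_T$, then $L!=T^{1\pm\theta+o(1)}$, while $B^L$ and $N$ are $T^{o(1)}$. Fix $f$ with $\underline\Delta_f>0$, abbreviate $S,\Delta,H$, and let $\theta\in(0,1)$.

**A Good Design.** Take $L\sim(1+\theta)L_T$ and $\xi=T\rho\,d\mu$, where $\rho$ is a positive continuous probability density on $S$. On the arm containing $x$, use (8) with
$$w\,d\xi=\frac{G(x)}{G(y)}P_L(x,y)\,d\mu(y).$$
This signed measure reproduces the value at $x$ of every $Gp$ with $\deg p\le L$, and its total variation is $O(\sqrt N)$. So the first term of (8) is $O(NB^L/L!)=o(1/T)$. Applying (11) to the second term gives
$$V_\xi(x)\le\frac{P_L(x,x)+o(N)}{T\rho(x)}.$$
Choose $\rho\propto\chi\Delta^{-2}$, where $\chi\ge1$ is continuous, equals $2^d$ near the boundary, and has $\int_S\chi\Delta^{-2}d\mu\le(1+\theta)H$. Lemma G.1 then yields
$$C_T(f)\ge(1-o(1))\frac T{2(1+\theta)NH}.$$

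**All Designs.** Now take $L\sim(1-\theta)L_T$. On the arm containing $x$, put $h_x(y)=G(y)P_L(x,y)/(G(x)N)$, and extend it by zero. Uniformly in $x$,
$$\|h_x\|_{\mathcal H}^2\le T^{1-\theta+o(1)}=o(T/N).$$
For $|\xi|\le T$ and $x\in S$, (1) gives
$$2J(\xi,f)\,\Delta(x)^{-2}h_x(x)^2\le o(T/N)+\int h_x^2\,d\xi .$$
Integrate against $\chi_0\,d\mu$, where $0\le\chi_0\le1$ is continuous, nonzero and compactly supported in the interior of $S$. By Lemma G.1 and the symmetry of $P_L$,
$$2J(\xi,f)(1-o(1))\int\chi_0\Delta^{-2}d\mu\le o(T/N)+\int\frac{\chi_0(y)P_L(y,y)+o(N)}{N^2}\,d\xi(y)\le(1+o(1))\frac TN .$$

Letting $\chi_0\uparrow1$ and $\theta\downarrow0$ in the two bounds proves
$$C_T(f)\sim\frac{d!\,T}{2HL_T^d}.$$
With $S=\mathcal X$ and $\Delta\equiv1$, the same argument gives $v_T\sim KL_T^d/(d!\,T)$. Apply Lemma 2.3, Corollary 3.2 and Theorem 3.3. ∎

## H Proof of Theorem 4.3

Run PI indefinitely, and let $V_t$ be the posterior variance after $t$ rounds. The rule maximizes $V_t/\Delta_{M_t}^2$.

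**Step 1: Consistency.** The martingale $M_t$ converges in $C(\mathcal X)$, almost surely and in $L^1$. Along almost every path, $\Delta_{M_t}$ therefore stays between $\varepsilon$ and a finite constant. Hence $\max V_t=O(V_t(X_{t+1}))$.

For each $\delta>0$, some set of diameter at most $\delta$ for $\|k_x-k_y\|_{\mathcal H}$ is visited infinitely often. After $j$ visits, (8) bounds the variance on that set by $\delta^2+1/j$. So $\liminf V_t(X_{t+1})=0$, and monotonicity gives $\max V_t\to0$. Thus $\mathbb E(f(x)-M_t(x))^2\to0$ for every $x$, which identifies the limit of $M_t$ as $f$.

Fix a path on which these limits hold. Put $\Delta=\Delta_f$ and $u_t=\max(V_t/\Delta^2)$. Then $u_t\downarrow0$ and
$$\log(1+V_t(X_{t+1}))=(1+o(1))\,u_t\,\Delta(X_{t+1})^2.\tag{12}$$

**Step 2: A Lower Bound on the Weighted Count.** Let $\xi_u$ be the design at the first time that $u_t\le u$. Define
$$W(u)=\int\Delta^2\,d\xi_u=\sum_{t\ge0}\Delta(X_{t+1})^2\,\mathbf 1\{u_t>u\},\qquad W_\star(u)=(c_\star/u)^{1/\beta}\int\Delta^{2-2/\beta}dx .$$
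Lemma F.1(b) gives $W(u)\ge(1-o(1))W_\star(u)$ as $u\downarrow0$.

**Step 3: An Integrated Upper Bound.** Put $\mathcal L(\xi)=\log\det(I+A_\xi)$. Each sample increases $\mathcal L$ by the left side of (12). Hence, for fixed $\theta>0$,
$$\int_u^\infty W=\sum_t\Delta(X_{t+1})^2(u_t-u)_+\le(1+\theta)\mathcal L(\xi_u)-uW(u)+O(1).$$
Take the design $\xi^\lambda$ of (10) with $\lambda=((1+\theta)^2c_\star/u)^{1/\beta}$. For small $u$ it satisfies $(1+\theta)V_{\xi^\lambda}\le u\Delta^2$. Concavity of the log-determinant gives
$$\mathcal L(\xi_u)\le\mathcal L(\xi^\lambda)+\int V_{\xi^\lambda}\,d\xi_u-\int V_{\xi^\lambda}\,d\xi^\lambda .$$
Combining these inequalities,
$$\int_u^\infty W\le(1+\theta)\Big[\mathcal L(\xi^\lambda)-\int V_{\xi^\lambda}\,d\xi^\lambda\Big]+O(1).$$
By Lemma F.1(a) and dominated convergence,
$$\lambda\frac d{d\lambda}\mathcal L(\xi^\lambda)=\int V_{\xi^\lambda}\,d\xi^\lambda\sim c_\star\lambda^{1-\beta}\int\chi^{1-\beta}\Delta^{2-2/\beta}dx .$$
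Integrating in $\lambda$ shows that the bracket is asymptotic to $\beta/(1-\beta)$ times the last expression. As $\theta\downarrow0$, we have $\chi\to1$ in $L^1$. Therefore
$$\int_u^\infty W\le(1+o(1))\frac\beta{1-\beta}\,uW_\star(u)=(1+o(1))\int_u^\infty W_\star .$$

**Step 4: Conclusion.** Steps 2 and 3 give $\int_u^\infty W\sim\int_u^\infty W_\star$. The function $W$ is monotone and $W_\star$ is a power. Comparing the integrals over $[u,(1+\delta)u]$ and $[(1-\delta)u,u]$, and letting $\delta\downarrow0$, gives $W\sim W_\star$.

The measures $(u/c_\star)^{1/\beta}\xi_u$ thus have bounded mass. By Lemma F.1(b), each weak limit point dominates $\Delta^{-2/\beta}dx$. It also gives the positive function $\Delta^2$ the same integral, so the two measures are equal.

In particular, $|\xi_u|\sim(c_\star/u)^{1/\beta}H(f)$, which means that $u_t\sim c_\star(H(f)/t)^\beta$. For every $\delta\in(0,1)$, the design at time $t$ lies between $\xi_{u_t}$ and $\xi_{(1-\delta)u_t}$. This proves the claim about the empirical distribution.

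Finally, the PI design at time $t$ has $J=1/(2u_t)\sim C_t(f)$. With Step 1 and (3), this verifies the three properties of Lemma 2.2 for $\tilde f=M_{T-n}$. The proof of Theorem 2.1 now bounds the error from above, and Theorem 3.1 gives the matching lower bound. ∎
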